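\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\var}{\mathrm{VaR}}
\newcommand{\covar}{\mathrm{CoVaR}}
\newcommand{\coes}{\mathrm{CoES}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\oF}{\overline{F}}
\newcommand{\eps}{\varepsilon}

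\begin{document}

\title{Nearly Root-$n$ Estimations of Extreme CoVaR and CoES,\\ Uniformly in Both Risk Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CoVaR and CoES measure the loss of an institution when the market is in distress. At extreme levels they must be extrapolated, and the known estimators converge at rates limited by the second-order behaviour of the tail. We remove this limit for laws whose log survival copula can be expanded in quasi-homogeneous functions. The number, shapes, degrees and scaling directions of these functions are all unknown. A single estimator then recovers the whole joint tail, at every polynomially small probability, with relative error $n^{-1/2+o(1)}$. For power-type margins this gives the same rate for CoVaR and CoES, uniformly in the two risk levels, and joint asymptotic normality at every rate $n^{1/2-\eps}$. The results cover positive association, negative association and tail dependence, and they need no second moment. The term $n^{o(1)}$ cannot be replaced by any prescribed factor of that size.

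\medskip\noindent\emph{Keywords:} Systemic risk; CoVaR; CoES; Asymptotic independence; Joint tail extrapolation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Systemic risk concerns losses that occur together, and the events that matter most lie outside the observed sample. Two standard measures of it are the CoVaR of \cite{AB16} and the associated expected shortfall, CoES. Let $X$ be the loss of an institution and $Y$ the loss of the market. With the conditioning event of \cite{GE13}, $\covar_{X|Y}(\tau_1,\tau_2)$ is the smallest solution of
\begin{equation}\label{eq:covar}
\bP\big(X\ge \covar_{X|Y}(\tau_1,\tau_2)\mid Y\ge\var_Y(\tau_2)\big)=1-\tau_1,
\end{equation}
where $\var_Y(\tau)$ is the $\tau$-quantile of $Y$, and
\begin{equation}\label{eq:coes}
\coes_{X|Y}(\tau_1,\tau_2)=\bE\big[X\mid X\ge\covar_{X|Y}(\tau_1,\tau_2),\ Y\ge\var_Y(\tau_2)\big].
\end{equation}
We write one argument when $\tau_1=\tau_2$. For a sample of size $n$, a level $\tau_n'$ is \emph{extreme} if $n(1-\tau_n')=O(1)$. The event in \eqref{eq:coes} then has probability $O(n^{-2})$.

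Under tail dependence, extreme CoVaR was estimated by \cite{NZZ22} with a parametric tail copula, and by \cite{ZH25} without one. For weaker dependence the usual model is that of \cite{LT96},
\begin{equation}\label{eq:LT}
\lim_{s\to\infty}s^{1/\eta}\,\bP\big(\oF_X(X)<x/s,\ \oF_Y(Y)<y/s\big)=C(x,y),
\end{equation}
where $\oF_X,\oF_Y$ are the marginal survival functions. If $\eta<1$ the pair is asymptotically independent, with positive association when $\eta>1/2$ and negative association when $\eta<1/2$. The growth of CoVaR in such models was studied by \cite{DF23}.

The work closest to ours is \cite{Z26}. Let $\gamma_1$ be the extreme value index of $X$, and let $C_1,C_2$ be the partial derivatives of $C$. Assuming $C_1(0,1)>0$, that paper extrapolates from an intermediate level $1-k/n$, for example by
\begin{equation}\label{eq:zhong}
D_n^{\hat\gamma_1(3-1/\hat\eta)}\,\widehat{\covar}_{X|Y}(1-k/n),\qquad D_n=\frac{k}{n(1-\tau_n')}.
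\end{equation}
Its Theorems 2.1 and 2.2 state joint normal limits for CoVaR and CoES at the rate $k^{3/2}/n$. They require $\eta>(7+\sqrt{17})/16$, an error $O(s^{\alpha})$ in \eqref{eq:LT} with $\alpha<-1$, and $k=O(n^\iota)$ with $2/3<\iota<1-1/(1-2\alpha)$. Negative association is left open. The stated limit is a multiple of $C_2(0,1)$, which is assumed positive but equals zero, because $C(0,\cdot)=0$. \cite{WLL26} obtain a non-degenerate normal limit for CoVaR when $C$ is parametric and $\eta\in(1/2,1)$, and they also treat proportional levels.

In these results the second-order terms set a ceiling on the rate, and the ceiling can be low. In the first simulation model of \cite{Z26}, replace $X$ by $X-1$. The extrapolation error of \eqref{eq:zhong} is then negligible only if $k^{3/2}/n=o(n^{5/37})$. For the same margin, the bias condition of \cite{WLL26} keeps the rate below $n^{1/5}$. Classical bias reduction removes one further term \citep{GP07,FHM15}. For a univariate tail index, several terms with tied exponents are removed in \cite{H26}. Joint probabilities of order $n^{-K}$ in general directions were estimated by \cite{dV16}, with consistency on the logarithmic scale.

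Our contribution is to extrapolate the entire joint tail, with a relative error close to the parametric one. We assume that the tail has an expansion whose terms are arbitrary quasi-homogeneous functions. When the expansion holds to every order, we prove the following.
\begin{itemize}
\item One estimator, with no threshold to choose, has relative error $n^{-1/2+o(1)}$ for CoES and CoVaR, uniformly in $(\tau_1,\tau_2)$ (Theorem \ref{th:rate}). There is no condition on $\eta$, $\alpha$ or $C_1(0,1)$, and CoES needs only $\gamma_1<1$.
\item A second estimator is asymptotically normal, with a non-degenerate limit, at the rate $k/\sqrt n$ for $k=\lfloor n^\iota\rfloor$ and \emph{every} $\iota\in(1/2,1)$ (Theorem \ref{th:clt}).
\item No estimator attains a prescribed rate of the form $n^{-1/2+o(1)}$ for all such laws (Theorem \ref{th:lower}).
\end{itemize}
An expansion to every order asks for more than a second-order condition. It holds for all the simulation models of \cite{Z26} and \cite{WLL26}, including those outside their theorems.

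The main tool is a stability inequality in two variables (Proposition \ref{pro:stab}). In one variable it is an inequality of the type of \cite{T84} for exponential sums, and we claim no novelty there. Fitting a signal that obeys an unknown linear equation, without identifying the equation, is an idea found in \cite{GN97}. The new difficulty is that in two variables each term contains an unknown function, and different terms scale along different unknown directions.

Section \ref{sec:meth} gives the assumptions, the estimators and their asymptotic properties. Section \ref{sec:models} verifies the assumptions for concrete models, and Section \ref{sec:concl} concludes. The proofs are in the supplementary material at the end.

\section{Methodologies}\label{sec:meth}

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, whose margins are continuous. Put
\[
H(u,v)=\bP\big(\oF_X(X)\le u,\ \oF_Y(Y)\le v\big),\quad G(x,v)=H(\oF_X(x),v),\quad Q(v,z)=\inf\{x:G(x,v)\le z\}
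\]
for $0<z<v\le1$. To a pair of levels we attach $v=1-\tau_2$ and $z=(1-\tau_1)(1-\tau_2)$. Then
\begin{equation}\label{eq:Q}
\covar_{X|Y}(\tau_1,\tau_2)=Q(v,z),\qquad \coes_{X|Y}(\tau_1,\tau_2)=\frac1z\int_0^zQ(v,y)\,dy .
\end{equation}
For $d=1,2$ let $\Gamma_d=[0,\infty)^d$, and let $|t|$ be the sum of the coordinates of $t\in\Gamma_d$. The two functions to be extrapolated are
\[
S_1(t)=\oF_X(e^t)\ \text{ on }\Gamma_1,\qquad S_2(t_1,t_2)=H(e^{-t_1},e^{-t_2})\ \text{ on }\Gamma_2 .
\]

\begin{definition}\label{def:exp}
A \emph{wave} is a function $w:\Gamma_d\to\bbR$ such that, for some direction $\lambda\in\Gamma_d$ with $|\lambda|=1$ and some $\rho\ge0$,
\[
w(t+h\lambda)=e^{-\rho h}w(t)\qquad\text{for all }t\in\Gamma_d,\ h\ge0 .
\]
Let $\cW_d(J)$ be the set of sums $\sum_i|t|^{j_i}w_i(t)$, with waves $w_i$ and integers $j_i\ge0$ satisfying $\sum_i(j_i+1)\le J$. Let $\cF_d(J,T,\eps)$ be the set of functions $F=\ell+W$ on $\Gamma_d$ such that
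\begin{itemize}
\item[(i)] $\ell(ct)=c\,\ell(t)$ for all $c>0$, and $W\in\cW_d(J)$;
\item[(ii)] if $d=2$, then for every $c\in[0,2]$ each of $W(\cdot,c)$ and $W(c,\cdot)$ is within $\eps$ of some member of $\cW_1(J)$, uniformly on $[T,\infty)$.
\end{itemize}
We say that $S_d$ has an \emph{expansion of order $R$} if there are $J$ and $K$ such that, for all large $T$, some $F\in\cF_d(J,T,Ke^{-RT})$ satisfies $|\log S_d(t)-F(t)|\le Ke^{-RT}$ for $|t|\ge T$. Order $\infty$ means every finite order.
\end{definition}

In one variable a wave is a multiple of $e^{-\rho t}$. In two variables, written in terms of $(u,v)$, a typical wave is $v^a\phi(u/v^b)$, with $a,b\ge0$ and $\phi$ arbitrary. Thus \eqref{eq:LT} approximates $\log H$ by the two waves $\eta^{-1}\log v$ and $\log C(u/v,1)$, and a second-order term $v^{-\alpha}\phi(u/v)$ is a third. Condition (ii) asks for a power expansion in $u$ when $v$ is fixed, and vice versa. It takes the place of the condition $C_1(0,1)>0$. The arbitrary homogeneous term $\ell$ accommodates the models of \cite{WT13}.

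\begin{assumption}\label{ass:main}
There are $\gamma_1>0$, $\kappa\ge1$ and $R\in(2\kappa,\infty]$ with the following properties.
\begin{itemize}
\item[(a)] $X$ has a density $f_X$ on some half-line, and $xf_X(x)/\oF_X(x)\to1/\gamma_1$ as $x\to\infty$.
\item[(b)] $\inf_{t}e^{\kappa|t|}S_d(t)>0$ for $d=1,2$.
\item[(c)] $S_1$ and $S_2$ have expansions of order $R$.
\end{itemize}
\end{assumption}

Part (a) is the von Mises condition for a heavy tail, and (b) says that tail probabilities decay at most polynomially. The estimators use none of these constants. We read $\kappa/R=0$ when $R=\infty$.

The individual waves need not be identifiable, and we never estimate them. The next proposition shows that this is unnecessary.

\begin{proposition}\label{pro:stab}
Let $m\ge1$ be an integer, $T\ge1$ and $L\ge 2T+4$. If $F\in\cF_d(m,T,\eps)$ and $|F(t)|\le\eps$ for $T\le|t|\le2T+4$, then
\[
|F(t)|\le 10L(4mL)^{4m}\eps\qquad\text{for }T\le|t|\le L .
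\]
\end{proposition}

The bound does not depend on the shapes, degrees or directions of the waves. It applies to the difference of two members of $\cF_d(J,T,\eps)$, which lies in $\cF_d(2J,T,2\eps)$.

\subsection{Estimations based on the extrapolated joint tail}

Let $R_i^X,R_i^Y$ be the ranks of $X_i,Y_i$ in their samples, and define
\[
\widehat S_1(t)=\frac1n\sum_{i=1}^nI(X_i>e^t),\qquad
\widehat S_2(t)=\frac1n\sum_{i=1}^nI\big(n+1-R_i^X\le ne^{-t_1},\ n+1-R_i^Y\le ne^{-t_2}\big).
\]
Put $\delta_n=n^{-1/2}\log n$ and $J_n=\lceil\sqrt{\log n}\rceil$. For $d=1,2$, let $\widehat T_d$ be the smallest integer $T\ge1$ for which some $F\in\cF_d(J_n,T,\delta_n)$ satisfies
\begin{equation}\label{eq:fit}
\big|e^{F(t)}-\widehat S_d(t)\big|\le\delta_n\qquad\text{whenever }T\le|t|\le\log n .
\end{equation}
Such a $T$ exists, because the condition is empty for $T>\log n$. The rule is in the spirit of \cite{L90}. Let $\widehat F_d$ be any function that qualifies at $T=\widehat T_d$, and set
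\[
\widetilde S_d(t)=\widehat S_d(t)\ \text{ if }|t|<\widehat T_d,\qquad \widetilde S_d(t)=\exp\widehat F_d(t)\ \text{ if }|t|\ge\widehat T_d .
\]
The choice of $\widehat F_d$ can be made measurable. For $d=2$ the data enter through finitely many rank configurations. For $d=1$ we may restrict \eqref{eq:fit} to rational coefficients and exponents.

\begin{proposition}\label{pro:tail}
Under Assumption \ref{ass:main} (b) and (c), for $d=1,2$, almost surely,
\begin{equation}\label{eq:tail}
\sup_{|t|\le(\log n)^2}\Big|\log\frac{\widetilde S_d(t)}{S_d(t)}\Big|\le n^{-1/2+\kappa/R+o(1)} .
\end{equation}
\end{proposition}

We now plug these estimators into \eqref{eq:Q}. Write $\widetilde H(u,v)=\widetilde S_2(-\log u,-\log v)$, with $\widetilde H(0,v)=0$, and
\[
\widetilde G(x,v)=\widetilde H\big(\widetilde S_1(\log x)\wedge1,\,v\big),\qquad \widetilde Q(v,z)=\inf\{x\ge1:\widetilde G(x,v)\le z\}.
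\]
With $z_n=\exp\{-(\log n)^{3/2}\}$, define
\begin{equation}\label{eq:est1}
\widetilde{\covar}^{(1)}_{X|Y}(\tau_1,\tau_2)=\widetilde Q(v,z),\qquad
\widetilde{\coes}^{(1)}_{X|Y}(\tau_1,\tau_2)=\frac1z\int_{z_n}^z\widetilde Q(v,y)\,dy .
\end{equation}

Let $p_n=\exp\{-(\log n)^{5/4}\}$, which is eventually below every power of $1/n$. Fix $x_0\ge4$ such that $xf_X(x)/\oF_X(x)\ge1/(2\gamma_1)$ for $x\ge x_0/4$. The levels we consider form the set
\[
\cT_n=\big\{(\tau_1,\tau_2)\in(0,1-p_n]^2:\ \covar_{X|Y}(\tau_1,\tau_2)\ge x_0\big\}.
\]
As with any quantile, a rate for CoVaR requires that it vary regularly with its level. So, for $M\ge1$, let $\cT_n(M)$ consist of the pairs in $\cT_n$ at which
\begin{equation}\label{eq:lip}
|\log Q(v,ze^b)-\log Q(v,z)|\le M|b|\qquad\text{for }|b|\le1/M .
\end{equation}

\begin{theorem}\label{th:rate}
Suppose that Assumption \ref{ass:main} holds. Then for every $M$, almost surely,
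\[
\sup_{(\tau_1,\tau_2)\in\cT_n(M)}\left|\frac{\widetilde{\covar}^{(1)}_{X|Y}(\tau_1,\tau_2)}{\covar_{X|Y}(\tau_1,\tau_2)}-1\right|\le n^{-1/2+\kappa/R+o(1)} .
\]
If $\gamma_1<1$, then almost surely
\[
\sup_{(\tau_1,\tau_2)\in\cT_n}\left|\frac{\widetilde{\coes}^{(1)}_{X|Y}(\tau_1,\tau_2)}{\coes_{X|Y}(\tau_1,\tau_2)}-1\right|\le n^{-1/2+\kappa/R+o(1)} .
\]
In particular, both errors are at most $n^{-1/2+o(1)}$ when $R=\infty$.
\end{theorem}

The bound for CoES uses neither \eqref{eq:lip} nor a limit relation between CoES and CoVaR. It includes $\gamma_1\in(1/2,1)$, where $X$ has infinite variance.

\subsection{Estimations based on intermediate CoVaR}

To obtain a limit distribution we return to equal levels and impose a local condition.

\begin{assumption}\label{ass:local}
$Q(p,p^2)\to\infty$ as $p\downarrow0$, and there is $\zeta>0$ such that, as $(p,a,b)\to0$,
\[
\log Q(pe^a,p^2e^b)-\log Q(p,p^2)=-\zeta b+o(|b|)+O(|a|).
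\]
\end{assumption}

Under this assumption there are $M$ and $\tau_0<1$ such that $(\tau,\tau)\in\cT_n(M)$ whenever $\tau_0\le\tau\le1-p_n$. Following \cite{ZH25} and \cite{Z26}, let $\widehat{\covar}_{X|Y}(1-k/n)$ be the $\lceil k^2/n\rceil$-th largest $X_i$ among the $k+1$ observations with the largest $Y_i$.

\begin{proposition}\label{pro:int}
Suppose that Assumption \ref{ass:local} holds, $k/n\to0$ and $k^2/n\to\infty$. Then, with $Z$ standard normal,
\[
\frac{k}{\sqrt n}\left(\frac{\widehat{\covar}_{X|Y}(1-k/n)}{\covar_{X|Y}(1-k/n)}-1\right)\xrightarrow{d}\zeta Z .
\]
\end{proposition}

We keep the form of \eqref{eq:zhong}, but take the extrapolation factor from \eqref{eq:est1}:
\begin{align*}
\widetilde{\covar}^{(2)}_{X|Y}(\tau'_n)&=\frac{\widetilde{\covar}^{(1)}_{X|Y}(\tau'_n)}{\widetilde{\covar}^{(1)}_{X|Y}(1-k/n)}\,\widehat{\covar}_{X|Y}(1-k/n),\\
\widetilde{\coes}^{(2)}_{X|Y}(\tau'_n)&=\frac{\widetilde{\coes}^{(1)}_{X|Y}(\tau'_n)}{\widetilde{\covar}^{(1)}_{X|Y}(1-k/n)}\,\widehat{\covar}_{X|Y}(1-k/n).
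\end{align*}
With $p=k/n$, we estimate $\zeta$ by $\hat\zeta=\log n\cdot\log\{\widetilde Q(p,p^2e^{-1/\log n})/\widetilde Q(p,p^2)\}$.

\begin{theorem}\label{th:clt}
Suppose that Assumptions \ref{ass:main} and \ref{ass:local} hold with $\gamma_1<1$. Let $k=\lfloor n^\iota\rfloor$ with $1/2<\iota<1-\kappa/R$, and let $\tau_n'\to1$ with $1-\tau_n'\ge p_n$. Then
\begin{equation}\label{eq:clt}
\frac{k}{\sqrt n}\left(\frac{\widetilde{\covar}^{(2)}_{X|Y}(\tau'_n)}{\covar_{X|Y}(\tau'_n)}-1,\ \frac{\widetilde{\coes}^{(2)}_{X|Y}(\tau'_n)}{\coes_{X|Y}(\tau'_n)}-1\right)^{\top}\xrightarrow{d}(1,1)^\top\zeta Z,
\end{equation}
and $\hat\zeta\to\zeta$ almost surely. The statements on CoVaR and $\hat\zeta$ hold for every $\gamma_1>0$.
\end{theorem}

When $R=\infty$, every $\iota\in(1/2,1)$ gives asymptotically exact confidence intervals, of relative length $O(n^{1/2-\iota})$. The second estimators are less accurate than the first. They give up an arbitrarily small power of $n$ in exchange for a known limit law.

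\begin{remark}
The faster normalisation also applies to the estimator \eqref{eq:zhong} itself. Take $\eta\in(1/2,1)$ and the second-order conditions in Assumption 2.2 (a), (b) of \cite{Z26}. Suppose that the marginal condition and the convergence $C(x,1)/x\to C_1(0,1)>0$ hold with power rates. Then, for some $r>0$, we have $H(u,v)=C_1(0,1)uv^{1/\eta-1}\{1+O(v^r)\}$ when $u\asymp v^{3-1/\eta}$, and hence $Q(v,z)=c\,(v^{1/\eta-1}/z)^{\gamma_1}\{1+O(v^r)\}$ when $z\asymp v^2$. If $k^2/n\to\infty$ and $(k/n)^r=o(\sqrt n/k)$, the proof of Proposition \ref{pro:int} applies with $\zeta=\gamma_1$. So at extreme levels \eqref{eq:zhong} has the limit $\gamma_1Z$ at the rate $k/\sqrt n$, provided the errors of $\hat\gamma_1$ and $\hat\eta$ are $o_\bP(\sqrt n/(k\log D_n))$. The bias condition keeps that rate below $n^{r/(2r+2)}$. Theorem \ref{th:clt} with $R=\infty$ has no such ceiling.
\end{remark}

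\begin{remark}
\cite{Z26} also writes CoES as $(1-\tau)^{-1}\int_\tau^1\covar_{X|Y}(s)\,ds$. This differs from \eqref{eq:coes}, because the conditioning event moves with $s$. Theorem \ref{th:rate} covers this version too, if Assumption \ref{ass:local} holds, $Q(p,p^2)=O(p^{-\beta})$ with $\beta<1$, and $1-\tau_n'\to0$ no faster than a power of $1/n$. It suffices to integrate $\widetilde{\covar}^{(1)}_{X|Y}$ over $[\tau_n',1-p_n]$, since the omitted integral is $O(p_n^{1-\beta})$.
\end{remark}

\subsection{Optimality of the rate}

The $o(1)$ in Theorem \ref{th:rate} depends on the law. This is unavoidable, even if the copula is known.

\begin{theorem}\label{th:lower}
Fix $a\in(0,1)$ and $H(u,v)=uv(u\vee v)^{-a}$, so that $\eta=1/(2-a)$. Let $\tau_n'$ be extreme and let $r_n=n^{-1/2+o(1)}$ be deterministic. For every sequence of positive estimators $\hat\theta_n$ there is a law with this $H$, satisfying Assumptions \ref{ass:main} and \ref{ass:local} with $R=\infty$ and $\gamma_1\le1/3$, such that
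\[
\limsup_{n\to\infty}\bP\left(\Big|\log\frac{\hat\theta_n}{\covar_{X|Y}(\tau_n')}\Big|>r_n\right)\ge\frac12 .
\]
The same statement holds for CoES.
\end{theorem}

\section{Model Study}\label{sec:models}

Assumption \ref{ass:main} can often be read off from the formula for $H$. Let $\cP$ be the smallest class of positive functions on $(0,1]^2$ with three properties:
\begin{itemize}
\item it contains $u$, $v$ and $\min(1,u^av^b)$ for all real $a,b$;
\item it is closed under sums, products and real powers;
\item it contains $\Phi(P_1,\dots,P_m)$ whenever $P_1,\dots,P_m\in\cP$ are bounded and $\Phi$ is positive and $C^\infty$ near the closure of their joint range.
\end{itemize}

\begin{proposition}\label{pro:closed}
Suppose that $H(u,v)=\exp\{-\ell_0(-\log u,-\log v)\}P(u,v)$, where $\ell_0$ is continuous and homogeneous of degree one on $\Gamma_2$, and $P\in\cP$. Suppose that $\oF_X(x)=x^{-1/\gamma_1}\Phi(x^{-a_1},\dots,x^{-a_m})$ for large $x$, where $\gamma_1,a_j>0$ and $\Phi$ is positive and $C^\infty$ near $0$. Then Assumption \ref{ass:main} holds with $R=\infty$.
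\end{proposition}

The marginal condition includes the Pareto, Burr, Fr\'echet and Student laws, with their translates and finite mixtures.

Assumption \ref{ass:local} also has a simple test. Suppose that, as $v\to0$ and $H(u,v)/v^2\to1$, we have $u\to0$, the function $H$ is continuously differentiable at $(u,v)$, and
\[
u\,\partial_uH/H\to\theta\in(0,\infty),\qquad v\,\partial_vH/H=O(1).
\]
Implicit differentiation of $H(u,v)=z$, together with Assumption \ref{ass:main} (a), then gives Assumption \ref{ass:local} with $\zeta=\gamma_1/\theta$. Each model below therefore satisfies both assumptions with $R=\infty$, for any margin of the above type.

\begin{itemize}
\item \textbf{Marshall--Olkin.} Let $H=uv\min(u^{-a_1},v^{-a_2})$ with $1>a_1\ge a_2>0$, as in Models 1 and 2 of \cite{Z26}. Then $H\in\cP$ and $\theta=1$. For $a_2=2/3$ and $\oF_X(x)=(1+x)^{-3}$ we get $Q(p,p^2)=p^{-5/9}-1$. The relation behind \eqref{eq:zhong} thus has a relative error asymptotic to $(k/n)^{5/9}$, which gives the ceiling $n^{5/37}$ of Section \ref{sec:intro}.

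\item \textbf{Pareto mixture.} In Model 3 of \cite{Z26},
\[
H(u,v)=\tfrac12q(u)^3q(v)^3+\tfrac12q(u\wedge v)^4,\qquad q(u)^3+q(u)^4=2u .
\]
Inverting $q(1+q)^{1/3}=(2u)^{1/3}$ gives $q(u)=u^{1/3}\Phi(u^{1/3})$, with $\Phi$ positive and smooth near $[0,1]$. Hence $H\in\cP$. If $H\sim v^2$, the first summand is $O(v^{5/2})$, so $\theta=4/3$. With the margin of that model, $Q(p,p^2)\sim2^{-1/4}p^{-1/2}$, whereas \eqref{eq:zhong} extrapolates with the exponent $5/9$. Model 1 of \cite{WLL26} is the same mixture with other exponents and is treated in the same way.

\item \textbf{Inverted extreme value copulas.} Let $P=1$ and let $\ell_0$ be any stable tail dependence function that is $C^1$ on $(0,\infty)^2$. This includes Model 2 of \cite{WLL26}. Here $\theta=\partial_1\ell_0(c,1)$, where $\ell_0(c,1)=2$. Convexity and $\ell_0(0,1)=1$ give $\theta\ge1/c>0$.

\item \textbf{Negative association.} The Farlie--Gumbel--Morgenstern copula with parameter $-1$ has $H=uv(u+v)\{1-uv/(u+v)\}\in\cP$. Here $\eta=1/3$. If $H\sim v^2$ then $u\sim v^{1/2}$, so $\theta=2$.

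\item \textbf{Tail dependence.} For $\vartheta>0$, the function $H=(u^{-\vartheta}+v^{-\vartheta}-1)^{-1/\vartheta}$ belongs to $\cP$, and $\eta=\theta=1$.
\end{itemize}

\section{Conclusion}\label{sec:concl}

For laws with a full tail expansion, extreme CoVaR and CoES can be estimated almost at the parametric rate, without knowing the type of extremal dependence or any term of the expansion. The results are asymptotic. The constant in Proposition \ref{pro:stab} is large, and we give neither an efficient algorithm for \eqref{eq:fit} nor a numerical study. The Gaussian copula, whose tail contains logarithmic factors, is not covered by Proposition \ref{pro:closed}. Both questions remain for future work.

\appendix
\section{Supplementary Material: Proofs}

Throughout, $K$ denotes a finite constant that may change from line to line.

\subsection{Proof of Proposition \ref{pro:stab}}

A sum of ridge functions is annihilated by a product of directional differences \citep[see][]{P15}. We use a damped version of this fact and invert the differences one at a time.

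\begin{lemma}\label{lem:wave}
Let $T\ge0$ and $L\ge T+1$. Put
\[
\Omega=\{t\in\Gamma_d:T\le|t|\le L\},\qquad B=\{t\in\Omega:|t|\le T+1\text{ or }\min_it_i\le1\}.
\]
If $W\in\cW_d(m)$ and $|W|\le\eps$ on $B$, then $|W|\le(2mL)^m\eps$ on $\Omega$. For $d=1$, $B=[T,T+1]$.
\end{lemma}

\begin{proof}
Put $h=1/m$. For a wave $w$ with parameters $(\lambda,\rho)$, let $\nabla g(t)=g(t)-e^{-\rho h}g(t-h\lambda)$. Then
\[
\nabla(|t|^jw)=\{|t|^j-(|t|-h)^j\}\,w,
\]
so $\nabla^{j+1}$ annihilates $|t|^jw$. Operators of this form commute. Hence there are $m$ of them, with parameters $(\lambda_j,\rho_j)$, such that $\nabla_m\cdots\nabla_1W(t)=0$ whenever $\min_it_i\ge1$.

For $0\le j\le m$ let $\Omega_j=\{t\in\Omega:|t|\ge T+jh,\ \min_it_i\ge jh\}$. If $t\in\Omega_j$ and $j\ge1$, then $t-h\lambda_j\in\Omega_{j-1}$. So we can set $W_0=W$ and define $W_j=\nabla_jW_{j-1}$ on $\Omega_j$. Let $M_j=\sup_{\Omega_j}|W_j|$, with $\sup\emptyset=0$. Then $M_m=0$.

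If $t\in\Omega_j\cap B$, then $W_j(t)$ is a combination of $2^j$ values $W(t')$ with coefficients in $[-1,1]$. Each $t'$ lies in $\Omega$ and satisfies $t'\le t$ coordinatewise, so $t'\in B$. Thus $|W_j|\le2^j\eps$ on $\Omega_j\cap B$.

If $t\in\Omega_{j-1}\setminus B$, then $t\in\Omega_j$, and
\[
|W_{j-1}(t)|\le M_j+|W_{j-1}(t-h\lambda_j)|,\qquad t-h\lambda_j\in\Omega_{j-1}.
\]
Each such step lowers $|t|$ by $h$, so we reach $B$ within $mL$ steps. Therefore $M_{j-1}\le2^{j-1}\eps+mLM_j$. It follows that $M_0\le\sum_{j=0}^{m-1}(2mL)^j\eps\le(2mL)^m\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:stab}]
Write $F=\ell+W$ and put $A=(4mL)^{2m}$. The function
\[
V(t)=F(2t)-2F(t)=W(2t)-2W(t)
\]
belongs to $\cW_d(2m)$, because $w(2\,\cdot)$ is a wave whenever $w$ is. Also $|V|\le3\eps$ for $T\le|t|\le T+2$.

We claim that $|V|\le9A\eps$ on $B$. Only $d=2$ needs proof. Fix $c\in[0,1]$. By Definition \ref{def:exp} (ii), applied at $c$ and $2c$, there is $P\in\cW_1(2m)$ with $|V(\cdot,c)-P|\le3\eps$ on $[T,\infty)$. Then $|P|\le6\eps$ on $[T,T+1]$, so $|P|\le6A\eps$ on $[T,L]$ by Lemma \ref{lem:wave}. Hence $|V(\cdot,c)|\le9A\eps$ on $[T,L]$, and the same holds for $V(c,\cdot)$. These segments cover all points of $B$ with $|t|>T+1$, which proves the claim.

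Lemma \ref{lem:wave} now gives $|V|\le9A^2\eps$ on $\Omega$. Any $t\in\Omega$ can be written as $2^jt'$ with $T\le|t'|<2T$ and $1\le2^j\le L$. Therefore
\[
|F(t)|=\Big|2^jF(t')+\sum_{i=0}^{j-1}2^{j-1-i}V(2^it')\Big|\le L(1+9A^2)\eps\le10LA^2\eps .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{pro:tail}}

By \cite{K61}, a bivariate empirical distribution function has uniform error $O(\sqrt{\log\log n/n})$ almost surely. Apply this to $(\oF_X(X_i),\oF_Y(Y_i))$. The marginal empirical quantiles obey the same bound, and $H$ is $1$-Lipschitz in each argument. Hence, almost surely,
\begin{equation}\label{eq:emp}
\sup_t|\widehat S_d(t)-S_d(t)|=o(\delta_n).
\end{equation}
The rest of the argument is deterministic. Since the estimator does not depend on $R$, it suffices to treat finite $R>2\kappa$.

Let $T_n=\lceil(\log n)/(2R)\rceil$, and let $F_n$ be the function given by the expansion at $T=T_n$. Then
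\begin{equation}\label{eq:approx}
|F_n-\log S_d|\le Kn^{-1/2}\qquad\text{for }|t|\ge T_n,
\end{equation}
and $F_n\in\cF_d(J_n,T_n,\delta_n)$ for large $n$. Because $S_d\le1$, \eqref{eq:emp} and \eqref{eq:approx} show that $F_n$ satisfies \eqref{eq:fit} with error $o(\delta_n)$. (For $d=1$, so does a nearby function with rational parameters.) Hence $\widehat T_d\le T_n$ eventually.

By \eqref{eq:fit} and \eqref{eq:emp}, $|\widetilde S_d-S_d|\le2\delta_n$ for $|t|\le\log n$. As $R>2$, this range eventually contains $\{|t|\le2T_n+4\}$. On the latter set $S_d\ge n^{-\kappa/R}/K$ by Assumption \ref{ass:main} (b). Consequently
\[
|\log\widetilde S_d-\log S_d|\le K\delta_nn^{\kappa/R}\to0\qquad\text{for }|t|\le2T_n+4 .
\]
Now $\widehat F_d-F_n\in\cF_d(2J_n,T_n,2\delta_n)$. Apply Proposition \ref{pro:stab} to it, with $m=2J_n$, $T=T_n$, $L=(\log n)^2$ and $\eps=K\delta_nn^{\kappa/R}$. The factor $10L(4mL)^{4m}$ is $\exp\{O(\sqrt{\log n}\log\log n)\}=n^{o(1)}$. Together with \eqref{eq:approx}, this proves \eqref{eq:tail}. \qed

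\subsection{Proof of Theorem \ref{th:rate}}

Let $\eps$ be the largest of $n^{-1/2}$ and the two suprema in \eqref{eq:tail}. We work on the event where \eqref{eq:tail} holds, with $n$ large and $v\ge p_n$. The choice of $x_0$ gives
\begin{equation}\label{eq:growth}
\oF_X(e^{2\gamma_1\eps}x)\le e^{-\eps}\oF_X(x)\qquad\text{for }x\ge x_0/4 .
\end{equation}
Fix $\gamma>\gamma_1$, with $\gamma<1$ if $\gamma_1<1$. Since $G(x,v)\le\oF_X(x)$, we have
\begin{equation}\label{eq:Qbound}
Q(v,y)\le Ky^{-\gamma}.
\end{equation}
Put $x_n=\exp\{(\log n)^{7/4}\}$. For $1\le x\le x_n$, the number $\tilde u(x)=\widetilde S_1(\log x)\wedge1$ is within a factor $e^{\eps}$ of $\oF_X(x)$. By Assumption \ref{ass:main} (b), $-\log\{\tilde u(x)v\}=O((\log n)^{7/4})$. So $\widetilde G(x,v)$ is within a factor $e^\eps$ of $H(\tilde u(x),v)$.

We claim that if $z_n/2\le y<v$ and $q=Q(v,y)\ge x_0/2$, then
\begin{equation}\label{eq:sandwich}
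\widetilde Q(v,e^{\eps}y)\le e^{2\gamma_1\eps}q,\qquad \widetilde Q(v,e^{-\eps}y)\ge e^{-2\gamma_1\eps}q .
\end{equation}
Note that $q\le x_n/2$ by \eqref{eq:Qbound}. At $x=e^{2\gamma_1\eps}q$, \eqref{eq:growth} gives $\tilde u(x)\le\oF_X(q)$. Hence $\widetilde G(x,v)\le e^\eps G(q,v)\le e^\eps y$, which proves the first inequality. Next let $1\le x<e^{-2\gamma_1\eps}q$ and $x'=e^{2\gamma_1\eps}\max(x,x_0/4)$. Then $x'<q$, and $\tilde u(x)\ge\oF_X(x')$ by \eqref{eq:growth}. Hence $\widetilde G(x,v)\ge e^{-\eps}G(x',v)>e^{-\eps}y$, which proves the second.

On $\cT_n$ we have $z\ge p_n^2$, and $z_n=o(p_n^2)$. For a pair in $\cT_n(M)$, \eqref{eq:lip} allows us to use \eqref{eq:sandwich} at $y=e^{-\eps}z$ and at $y=e^\eps z$. This gives
\[
|\log\widetilde Q(v,z)-\log Q(v,z)|\le(M+2\gamma_1)\eps,
\]
which is the assertion on CoVaR.

For a pair in $\cT_n$, we have $Q(v,y)\ge x_0$ for all $y\le z$. Integrating \eqref{eq:sandwich} and using $\widetilde Q\ge0$, we get
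\[
e^{-(1+2\gamma_1)\eps}\int_{2z_n}^zQ(v,y)\,dy\le\int_{z_n}^z\widetilde Q(v,y)\,dy\le e^{(1+2\gamma_1)\eps}\int_0^zQ(v,y)\,dy .
\]
If $\gamma<1$, then $\int_0^{2z_n}Q(v,y)\,dy\le Kz_n^{1-\gamma}$ by \eqref{eq:Qbound}, while $\int_0^zQ(v,y)\,dy\ge p_n^2$. The ratio of these bounds is $o(1/n)$. The assertion on CoES follows. \qed

\subsection{Proofs of Proposition \ref{pro:int} and Theorem \ref{th:clt}}

\begin{proof}[Proof of Proposition \ref{pro:int}]
Put $p=k/n$ and $m=\lceil k^2/n\rceil$. Let $V^*$ be the $(k+2)$-th smallest of the uniform variables $\oF_Y(Y_i)$. Given $V^*=v$, the $k+1$ selected values of $X$ form an independent sample with survival function $G(\cdot,v)/v$. This is the law of $Q(v,vU)$ with $U$ uniform. Hence
\[
\widehat{\covar}_{X|Y}(1-k/n)\overset{d}{=}Q(V^*,V^*U^*),
\]
where $U^*$ is the $m$-th smallest of $k+1$ uniform variables independent of $V^*$.

If $j\to\infty$ and $j/N\to0$, the $j$-th smallest of $N$ uniform variables satisfies $\sqrt j\,(NU_{j,N}/j-1)\xrightarrow{d}Z$ \citep[Section 2.2]{dHF06}. Here $m\to\infty$, $m/k\to0$ and $m/(k+1)=p\{1+O(1/m)\}$. So $a=\log(V^*/p)$ and $b=\log(V^*U^*/p^2)$ satisfy $\sqrt m\,a\xrightarrow{\bP}0$ and $\sqrt m\,b\xrightarrow{d}Z$. Assumption \ref{ass:local}, the relation $\sqrt m\sim k/\sqrt n$ and the symmetry of $Z$ complete the proof.
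\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
For a fixed $M$, the diagonal pairs at $\tau_n'$ and $1-k/n$ eventually belong to $\cT_n(M)$. By Theorem \ref{th:rate}, each ratio in \eqref{eq:clt} equals
\[
\frac{\widehat{\covar}_{X|Y}(1-k/n)}{\covar_{X|Y}(1-k/n)}\Big\{1+O\big(n^{-1/2+\kappa/R+o(1)}\big)\Big\}
\]
almost surely. The error term is $o(\sqrt n/k)$ because $\iota<1-\kappa/R$. Proposition \ref{pro:int} gives \eqref{eq:clt}.

For $b=0$ and $b=-1/\log n$, \eqref{eq:sandwich} and Assumption \ref{ass:local} give
\[
\log\widetilde Q(p,p^2e^b)=\log Q(p,p^2)-\zeta b+o(|b|)+O(\eps).
\]
Since $\eps\log n\to0$, we obtain $\hat\zeta\to\zeta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

We perturb the tail index beyond a threshold, as in \cite{HW84}, but at infinitely many thresholds. We may enlarge $r_n$ so that $r_n\ge n^{-1/2}$. Put $c=\min(a,1-a)$ and $s_n=c^{-1}\log(nr_n^2\log n)$. Then $s_n\to\infty$ and $s_n=o(\log n)$. Let $\mathcal N$ be the set of powers of $2$ beyond a point chosen so that $s_n>0$ on $\mathcal N$ and $\sum_{n\in\mathcal N}r_n\le1$. For every finite $R$ we have $r_ns_ne^{Rs_n}=n^{-1/2+o(1)}$, which is summable over $\mathcal N$.

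For $\omega\in\{0,1\}^{\mathcal N}$ define
\[
\psi_\omega(t)=3t+\sum_{n\in\mathcal N}\omega_nr_n(t-s_n)_+,\qquad t\ge0 .
\]
Its slope increases to a limit $1/\gamma_1\in[3,4]$. Let $\xi_0,\xi_1,\xi_2$ be independent, with cumulative hazards $a\psi_\omega$, $(1-a)\psi_\omega$ and $(1-a)\psi_\omega$. Set $X=\exp(\xi_0\wedge\xi_1)$ and $Y=\exp(\xi_0\wedge\xi_2)$. This pair has the required $H$, for which $\log S_2$ is homogeneous. Also $S_1=e^{-\psi_\omega}$, and $\psi_\omega(t)$ differs from an affine function by
\[
\sum_{n\in\mathcal N}\omega_nr_n(s_n-t)_+\le e^{-Rt}\sum_{n\in\mathcal N}r_ns_ne^{Rs_n}.
\]
Thus Assumption \ref{ass:main} holds with $R=\infty$. For $y\le v^{2-a}$ we have
\begin{equation}\label{eq:Qlow}
\log Q(v,y)=\psi_\omega^{-1}\big(\log(v^{1-a}/y)\big),
\end{equation}
so Assumption \ref{ass:local} holds with $\zeta=\gamma_1$.

Fix $n\in\mathcal N$. Let $\omega,\omega'$ differ only in that $\omega_n=0$ and $\omega'_n=1$. If $\xi$ has hazard rate $g$, the Kullback--Leibler divergence of its law from the law with hazard rate $(1+\varphi)g$ is $\bE[\varphi(\xi)-\log\{1+\varphi(\xi)\}]$. Here $0\le\varphi\le r_nI(\cdot>s_n)$. The divergence between the laws of the two samples of size $n$ is therefore at most $3nr_n^2e^{-cs_n}=3/\log n$. By Pinsker's inequality, their total variation distance tends to zero, uniformly in the other coordinates of $\omega$.

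Let $p=1-\tau_n'$ and $y\le p^2$. Let $t,t'$ be the values of \eqref{eq:Qlow} at $v=p$ under $\omega,\omega'$. Since the slopes are at most $4$, we have $t'\ge\frac14\log(1/p)$ and
\[
4(t-t')\ge\psi_\omega(t)-\psi_\omega(t')=r_n(t'-s_n)_+ .
\]
So $t-t'\ge3r_n$ for large $n$, uniformly in $y$ and $\omega$. By \eqref{eq:Q}, the two values of CoVaR differ by a factor of at least $e^{3r_n}$, and so do those of CoES.

Write $\pi_n(\omega)$ for the error probability in the theorem. The last two paragraphs give $\pi_n(\omega)+\pi_n(\omega')\ge1-o(1)$ uniformly. Let the coordinates of $\omega$ be independent fair coins. Then $\bE\pi_n(\omega)\ge1/2-o(1)$ along $\mathcal N$. Fatou's lemma for bounded variables gives $\bE\limsup_{n\in\mathcal N}\pi_n(\omega)\ge1/2$, so some $\omega$ has the stated property. \qed

\subsection{Proof of Proposition \ref{pro:closed}}

For the margin, parts (a) and (b) follow directly from the formula for $\oF_X$. Part (c) follows from Taylor's theorem for $\log\Phi$ at $0$. We treat $S_2$ in three steps.

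\emph{Step 1: local form.} Take directions $\lambda_0=(1,0),\lambda_1,\dots,\lambda_N=(0,1)$ in $\Gamma_2$, ordered by angle, with $|\lambda_i|=1$. They divide $\Gamma_2$ into cones. On the $i$-th cone write $t=r\lambda_{i-1}+s\lambda_i$, so that $r,s\ge0$ and $|t|=r+s$. Call $g$ \emph{piecewise smooth} if, for some such division, on each closed cone
\[
g(t)=\Psi(\mathbf x,\mathbf y),\qquad \mathbf x=(e^{-a_jr})_j,\quad\mathbf y=(e^{-b_js})_j,
\]
with finitely many $a_j,b_j>0$ and a function $\Psi$ that is $C^\infty$ on the whole space.

Such a $g$ is bounded. The property survives the insertion of further directions, because the old coordinates $r,s$ are nonnegative linear combinations of the new ones. So a function of finitely many piecewise smooth functions is piecewise smooth, if it is $C^\infty$ near the closure of their joint range (extend it with a cutoff). Also, $e^{-\ell}$ is piecewise smooth if $\ell\ge0$ is linear on each cone.

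We claim that every $P\in\cP$ has the form $e^{-\ell+g}$ in the variable $t$, with $\ell$ linear on each cone of some division and $g$ piecewise smooth. This is clear for the generators, and it is preserved by products and powers. For a sum $P_1+P_2$, take $\ell=\min(\ell_1,\ell_2)$. Then $e^\ell(P_1+P_2)$ is piecewise smooth and bounded away from zero, so its logarithm is piecewise smooth. Finally, a bounded $P_j$ has $\ell_j\ge0$ and is therefore piecewise smooth. Hence so is $\log\Phi(P_1,\dots,P_m)$. This proves the claim.

Thus $\log S_2=-\ell_0-\ell+g$. The first two terms are continuous and homogeneous, and $g$ is bounded. This gives (b). It remains to expand $g$ to a given finite order $R$.

\emph{Step 2: waves.} Fix a cone. Let $\Pi_x$ and $\Pi_y$ take the Taylor polynomial at $0$, of degree less than $\nu$, in $\mathbf x$ and in $\mathbf y$ respectively. Then
\[
\Psi=\Pi_x\Psi+\Pi_y(I-\Pi_x)\Psi+(I-\Pi_y)(I-\Pi_x)\Psi .
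\]
By the integral form of the remainder, used twice, the last term is $O(\|\mathbf x\|^\nu\|\mathbf y\|^\nu)$ on the unit cube. This is $O(e^{-R|t|})$ when $\nu$ is large. The other two terms are finite sums of functions $e^{-\rho r}\phi(\mathbf y)$ and $e^{-\rho s}\phi(\mathbf x)$, with $\rho\ge0$ and $\phi$ smooth. By symmetry it suffices to consider the first kind.

Extend $r,s$ linearly to $\Gamma_2$, and assign each dividing ray to exactly one cone. The indicator of our cone is $\chi_1(r)\chi_2(s)$, where each $\chi_j$ is the indicator of $(0,\infty)$ or $[0,\infty)$. For $t\ne0$ we have $r+s>0$, so $\{1-\chi_1(r)\}\{1-\chi_2(s)\}=0$. Hence
\[
\chi_1(r)\chi_2(s)e^{-\rho r}\phi(\mathbf y)=\chi_2(s)e^{-\rho r}\phi(\mathbf y)-\{1-\chi_1(r)\}e^{-\rho r}\phi(\mathbf y).
\]
The first term on the right is a wave on $\Gamma_2$ with direction $\lambda_{i-1}$. Where the second is nonzero we have $r\le0$, so $|r|\le s$ and $|t|\le s$. By Taylor's theorem, $\phi(\mathbf y)$ is a finite combination of functions $e^{-\sigma s}$ with $\sigma\ge0$, up to $O(e^{-(R+\rho)s})$. Each $\{1-\chi_1(r)\}e^{-\rho r-\sigma s}$ is a wave with direction $\lambda_i$, and the remainder contributes $O(e^{-Rs})=O(e^{-R|t|})$. Summing over the cones gives $g=W+O(e^{-R|t|})$, with $W$ a finite sum of waves.

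\emph{Step 3: the edges.} For $c\in[0,2]$ and large $t_1$, the point $(t_1,c)$ lies in the first cone. There $s$ and $t_1-r$ are bounded and depend only on $c$. As a function of $t_1$, $\Pi_x\Psi$ therefore belongs to $\cW_1(J)$, with $J$ independent of $c$. It differs from $g(t_1,c)$, and hence from $W(t_1,c)$, by $O(e^{-Rt_1})$, uniformly in $c$. The other edge is symmetric. This verifies Definition \ref{def:exp} (ii) and completes the proof. \qed

\begin{thebibliography}{99}
\bibitem[Adrian and Brunnermeier(2016)]{AB16} Adrian, T. and Brunnermeier, M. K. (2016). CoVaR. \emph{American Economic Review} 106, 1705--1741.
\bibitem[arXiv:2612.08077(2026)]{H26} arXiv:2612.08077 (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. Preprint.
\bibitem[Das and Fasen-Hartmann(2023)]{DF23} Das, B. and Fasen-Hartmann, V. (2023). Measuring risk contagion in financial networks with CoVaR. arXiv:2309.15511.
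\bibitem[de Haan and Ferreira(2006)]{dHF06} de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\bibitem[de Valk(2016)]{dV16} de Valk, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. \emph{Extremes} 19, 687--717.
\bibitem[Foug\`eres et al.(2015)]{FHM15} Foug\`eres, A.-L., de Haan, L. and Mercadier, C. (2015). Bias correction in multivariate extremes. \emph{Annals of Statistics} 43, 903--934.
\bibitem[Girardi and Erg\"un(2013)]{GE13} Girardi, G. and Erg\"un, A. T. (2013). Systemic risk measurement: Multivariate GARCH estimation of CoVaR. \emph{Journal of Banking and Finance} 37, 3169--3180.
\bibitem[Goldenshluger and Nemirovski(1997)]{GN97} Goldenshluger, A. and Nemirovski, A. (1997). Adaptive de-noising of signals satisfying differential inequalities. \emph{IEEE Transactions on Information Theory} 43, 872--889.
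\bibitem[Gomes and Pestana(2007)]{GP07} Gomes, M. I. and Pestana, D. (2007). A sturdy reduced-bias extreme quantile (VaR) estimator. \emph{Journal of the American Statistical Association} 102, 280--292.
\bibitem[Hall and Welsh(1984)]{HW84} Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics} 12, 1079--1084.
\bibitem[Kiefer(1961)]{K61} Kiefer, J. (1961). On large deviations of the empiric D.F. of vector chance variables and a law of the iterated logarithm. \emph{Pacific Journal of Mathematics} 11, 649--660.
\bibitem[Ledford and Tawn(1996)]{LT96} Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika} 83, 169--187.
\bibitem[Lepski(1990)]{L90} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications} 35, 454--466.
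\bibitem[Nolde et al.(2022)]{NZZ22} Nolde, N., Zhou, C. and Zhou, M. (2022). An extreme value approach to CoVaR estimation. arXiv:2201.00892.
\bibitem[Pinkus(2015)]{P15} Pinkus, A. (2015). \emph{Ridge Functions}. Cambridge University Press.
\bibitem[Tur\'an(1984)]{T84} Tur\'an, P. (1984). \emph{On a New Method of Analysis and its Applications}. Wiley.
\bibitem[Wadsworth and Tawn(2013)]{WT13} Wadsworth, J. L. and Tawn, J. A. (2013). A new representation for multivariate tail probabilities. \emph{Bernoulli} 19, 2689--2714.
\bibitem[Wang et al.(2026)]{WLL26} Wang, Z., Liu, Y. and Li, D. (2026). CoVaR under asymptotic independence. arXiv:2602.10484.
\bibitem[Zhong(2026)]{Z26} Zhong, Q. (2026). Estimations of extreme CoVaR and CoES under asymptotic independence. arXiv:2601.12031.
\bibitem[Zhong and Hou(2025)]{ZH25} Zhong, Q. and Hou, Y. (2025). Nonparametric inference for extreme CoVaR and CoES. arXiv:2511.17180.
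\end{thebibliography}

\end{document}
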